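# The Critical Dimension of Hyperbolic Multiclass Classification: Sharp Bounds on Local Minima of the Busemann Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kuno, Mukuta, Yang and Harada showed that gradient flow with fixed finite prototypes in $\mathbb H^n$ can align large-radius embeddings with *local* minima of a Busemann risk on the ideal boundary. We determine how far this conclusion can be strengthened. Consider cross-entropy with $C$ classes and inverse temperature $\beta$. First, all configurations of prototypes of common radius $\rho$ are free of non-global local minima if and only if
$$C\le n\qquad\text{or}\qquad n-1\ge 2(\beta+1)\tanh\rho .$$
For standard cross-entropy the critical dimension is therefore five. From dimension five on, almost every initial direction is led to the global minimizer. In dimensions two, three and four, all but an $O(e^{-(n-1)\rho})$ fraction of directions can be led to a misclassified minimum that is worse than uniform guessing. Second, for arbitrary prototypes and $\beta=1$, the worst ratio of a local to the global minimum is exactly $(n-1)/(n-5)$ for $n\ge6$, and is infinite for $n\le5$.

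## 1 Introduction

The theory of **implicit bias** describes a training algorithm through a simpler problem that it solves in the limit. For separable linear classification this problem is margin maximization [2]. That problem is convex, so identifying it also identifies the solution.

**Hyperbolic representation learning** [4] has recently received a description of this kind. Li et al. [1] study Riemannian gradient flow for distance-based classifiers with fixed prototypes. They show that at large radius the direction of an embedding approximately follows the gradient flow of a *Busemann loss* on the sphere at infinity. For ideal prototypes they prove convergence to a global minimizer [1, Theorem 6.5]. For finite prototypes they prove alignment with a local minimum, assuming that it is nondegenerate and that the initial direction lies in its basin [1, Theorem 6.4].

The second result gives no bound on the quality of that minimum, and the distinction matters. In their planar experiment, 55 of 200 initial directions reach a misclassified attractor [1, Appendix D.5]. We therefore ask: *when can "local" be replaced by "global", and how much is lost when it cannot?*

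We send a critical direction to infinity in the half-space model, so that the competing prototypes form a weighted Euclidean point cloud. Criticality says that the cloud is horizontally centered. One second moment of the cloud then bounds the gap to the global minimum. The Hessian and the prototype radii each constrain this moment, and a regular simplex makes all the constraints tight together.

**Contributions.**

- For prototypes of common radius, we find the exact condition on dimension, number of classes, temperature and radius that excludes non-global local minima (Theorem 6.2).
- For arbitrary radii, we give the optimal approximation factor of local minima in closed form (Theorem 6.4).
- We prove the corresponding alignment and trapping results for the exact gradient flow (Theorems 7.2 and 7.3).

For standard cross-entropy, the supremum of the ratio of a local to the global minimum is as follows.

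| Prototypes | $n=2,3,4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|
| common radius | $\infty$ | $1$ | $1$ |
| arbitrary | $\infty$ | $\infty$ | $(n-1)/(n-5)$ |

## 2 Related Work

For **hyperbolic classification**, the closest work is [1]. We take from it the model, the Busemann loss, and the time change that compares the exact flow with the boundary flow. The losses are the permutation equivariant, relative margin based (PERM) losses of [3]. Ideal prototypes were proposed in [5] and radius clipping in [6], and [7] studies boundedness of stochastic updates against fixed anchors. We know of no earlier bound on the suboptimality of local minima of this Busemann loss.

For **benign landscapes**, excluding extrema through the trace of the Hessian is the idea behind Earnshaw's theorem. It has been applied to neural networks [8] and to energies on spheres [9]. Our case $C\le n$ uses the spare-direction argument of low-rank optimization [10], which also appears in work on neural collapse [11, 12]. Our optimality certificate is analogous to the multiplier condition for trust-region problems [13]. Gaps of order one over the dimension are known for rank-constrained semidefinite programs [14]. These works concern other objectives.

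## 3 Hyperbolic Space

Let $\mathbb H^n$, $n\ge2$, have curvature $-1$ and origin $o$. In the hyperboloid model, the point with radius $r$ and direction $\xi\in\mathbb S^{n-1}\cong\partial\mathbb H^n$ is $x=(\cosh r,\sinh r\,\xi)$. The Busemann function of $w=(w_0,\bar w)$ is $b_\xi(w)=\log(w_0-\xi\cdot\bar w)$.

We mostly use the half-space model $\{(g,z):g\in\mathbb R^{n-1},\,z>0\}$, with boundary $\mathbb R^{n-1}\cup\{\infty\}$ and distance
$$\cosh d\big((g,z),(g',z')\big)=\frac{|g-g'|^2+z^2+z'^2}{2zz'}.\tag{1}$$
If $o=(a,h)$, the round metric on directions is $2h\,|dp|/(h^2+|p-a|^2)$ in the boundary coordinate $p$. It is conformal to the Euclidean metric. Hence the orbits of a gradient flow on the boundary do not depend on the origin.

## 4 Hyperbolic Multiclass Losses

### 4.1 Classification Setup

Fix pairwise distinct prototypes $w_1,\dots,w_C\in\mathbb H^n$, $C\ge2$, and a label $y$. Sums over $c$ run over $c\ne y$. Let $\rho_y=d(o,w_y)$, and let $\rho\ge\rho_y$ be the largest radius among all $C$ prototypes. For a template $\psi:\mathbb R^{C-1}\to\mathbb R$, the sample loss and the Busemann loss are
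$$\ell(x)=\psi\big((d(x,w_c)-d(x,w_y))_{c\ne y}\big),\qquad \mathcal L(\xi)=\psi\big((m_c(\xi))_{c\ne y}\big).$$
The margin $m_c(\xi)=b_\xi(w_c)-b_\xi(w_y)$ is the limit of $d(x,w_c)-d(x,w_y)$ as $x\to\xi$. The Busemann risk averages such losses over samples with independent directions, so it suffices to study one sample.

A direction is *misclassified* if $m_c(\xi)<0$ for some $c$. A *second-order point* is a critical point with positive semidefinite Hessian. A local minimum is *spurious* if it is not global.

### 4.2 PERM Losses

We assume (A1) throughout, and the other assumptions only where stated.

**(A1)** *The template $\psi$ is symmetric, convex and real analytic, and $q_c:=-\partial_c\psi>0$.*

**(A2)** *For some $\beta>0$, $\nabla^2\psi\preceq\beta\operatorname{diag}(q)$ everywhere.*

**(A3)** *The true prototype is outermost: $\rho_y=\rho$.*

Prototypes of common radius satisfy (A3) for every label. Cross-entropy, the exponential loss and the sum of softplus losses are
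$$\psi_{\rm CE}=\log\Big(1+\sum_c e^{-\beta u_c}\Big),\qquad \psi_{\rm EXP}=\sum_c e^{-\beta u_c},\qquad \psi_{\rm SS}=\sum_c\log(1+e^{-\beta u_c}).$$
Their Hessians are $\beta\operatorname{diag}(q)-qq^\top$, $\beta\operatorname{diag}(q)$ and $\operatorname{diag}(\beta q_c-q_c^2)$. All three satisfy (A1) and (A2). At $\beta=1$ they are the losses tested in [1]. We write
$$F(\xi)=\sum_c e^{-\beta m_c(\xi)},\qquad \gamma=\frac{n-1}{2(\beta+1)} .$$
Thus $F$ is the softmax odds against the true class, with $\mathcal L=\log(1+F)$ for CE and $\mathcal L=F$ for EXP.

## 5 Half-Space Expansion of the Busemann Loss

**Definition 5.1 (Chart and moment).** A *chart at* $\xi^*$ is a half-space model in which $\xi^*=\infty$ and $w_y=(0,1)$. Write $w_c=(g_c,z_c)$ and $s_c=|g_c|^2+z_c^2$, and let $G$ be the matrix with rows $g_c^\top$. Evaluating all derivatives of $\psi$ at the margins of $\xi^*$, set
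$$Q=\sum_cq_c,\qquad \mathbb E f=\frac1Q\sum_cq_cf_c,\qquad S=\mathbb E|g|^2+\mathbb Ez^2 .$$
Near $\xi^*$ we use the conformal coordinate $v=p/|p|^2$, in which $\xi^*$ is $v=0$.

**Lemma 5.2 (Local expansion).** *In a chart at $\xi^*$,*
$$m_c(v)=-\log z_c+\log\frac{1-2g_c\cdot v+s_c|v|^2}{1+|v|^2}.\tag{2}$$
*Consequently $\mathcal L(v)=\mathcal L(0)+2Q\,\mathbb Eg\cdot v+v^\top Hv+O(|v|^3)$, where*
$$H=2G^\top\big(\nabla^2\psi+\operatorname{diag}(q)\big)G-Q(S-1)I.\tag{3}$$

*Proof.* Let $x$ tend to the boundary point $p$ in (1). This gives
$$e^{m_c}=\frac{|p-g_c|^2+z_c^2}{z_c(1+|p|^2)},$$
which is (2). Hence
$$m_c(v)-m_c(0)=-2g_c\cdot v+(s_c-1)|v|^2-2(g_c\cdot v)^2+O(|v|^3).$$
Substitute this into the second-order Taylor expansion of $\psi$. $\square$

**Proposition 5.3 (Moment inequalities).** *Let $\xi^*$ be a critical point of $\mathcal L$, so that $\mathbb Eg=0$.*

**(a) Optimality.** *If $S\le1$, then $\xi^*$ is a global minimizer. If $S<1$, it is the only one and is nondegenerate. For CE and EXP, $F(\xi^*)\le\max(1,S)^\beta\min F$.*

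**(b) Stability.** *Suppose $\xi^*$ is a second-order point. If $C\le n$, then $S\le1$. For any $C$, (A2) implies*
$$\mathbb Ez^2\le\gamma+(1-\gamma)S.\tag{4}$$

**(c) Radii.** *If $S\ge1$, then*
$$S+e^{2\rho_y}\le2e^{\rho_y}\cosh\rho\;\mathbb Ez.\tag{5}$$
*Under (A3), either $S<1$, or $S>1$ and $\xi^*$ is misclassified.*

*Proof sketch.* Part (a) is Jensen's inequality applied to (2). Part (b) tests (3) on a spare direction or takes its trace. Part (c) averages (1) over the competitors. Appendix B contains the complete proof. $\square$

## 6 Local and Global Minima

### 6.1 The Extremal Configuration

Let $e_1,\dots,e_n\in\mathbb R^{n-1}$ be the unit vertices of a regular simplex, so that $\sum e_c=0$ and $\sum e_ce_c^\top=\frac n{n-1}I$. Given $0\le\rho_y\le\rho$ and $S>1$, put
$$z=\frac{S+e^{2\rho_y}}{2e^{\rho_y}\cosh\rho},\qquad\lambda^2=S-z^2 .\tag{6}$$
When $\lambda^2>0$, the *ring* is the configuration with $C=n+1$ classes given by
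$$o=(0,e^{\rho_y}),\qquad w_y=(0,1),\qquad w_c=(\lambda e_c,z).$$
Let $\theta(u)$ be the value of $(\partial_{11}\psi-\partial_{12}\psi)/q_1$ at $(u,\dots,u)$. Then $\theta\equiv\beta$ for CE and EXP, and $\theta(0)=\beta/2$ for SS.

**Lemma 6.1 (Ring).** *In the ring, $w_y$ has radius $\rho_y$ and every competitor has radius $\rho$. The direction $\xi^*=\infty$ is critical with moment $S$, and*
$$H=Q\Big[\frac{2(\theta(-\log z)+1)}{n-1}\lambda^2-(S-1)\Big]I.\tag{7}$$
*Every margin is larger by $\log S$ at $p=0$ than at $\xi^*$. In particular $\xi^*$ is not a global minimizer.*

*Proof.* The radii follow from (1) and (6). All margins at $\xi^*$ equal $-\log z$, so the $q_c$ are equal and $\mathbb Eg=0$. By symmetry, $\nabla^2\psi$ acts as the scalar $\theta(-\log z)q_1$ on vectors with zero sum. The columns of $G$ have zero sum, so (3) gives (7). For the last claim, let $|v|\to\infty$ in (2). $\square$

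### 6.2 The Critical Dimension

**Theorem 6.2 (Sharp threshold).**

**(a) Unique minimum.** *Assume (A2) and (A3). If $C\le n$ or $n-1\ge2(\beta+1)\tanh\rho$, then $\mathcal L$ has exactly one second-order point. It is the global minimizer and is nondegenerate.*

**(b) Spurious minima.** *Let the loss be CE or EXP. If $C>n$ and $n-1<2(\beta+1)\tanh\rho$, then there are $C$ distinct prototypes of radius $\rho$ for which $\mathcal L$ has a nondegenerate, misclassified, spurious local minimum.*

**(c) Other losses.** *The conclusion of (b) holds for any template satisfying (A1) with $C=n+1$, provided $n-1<2(\theta(0)+1)\tanh\rho$.*

*Proof sketch.* Inequalities (4) and (5) are compatible with $S>1$ only when $\gamma<\tanh\rho$. In that range, (7) is positive definite for $S$ close to $1$. Appendix C.1 contains the complete proof. $\square$

**Corollary 6.3 (Dimension five).** *Fix CE, EXP or SS with $\beta=1$. The Busemann risk has no spurious local minimum for any number of classes and any configuration of common radius if and only if $n\ge5$.*

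The case of SS in dimension four needs a different example, given in Appendix C.2.

### 6.3 The Optimal Approximation Factor

Define the monic quadratic
$$P(X)=(X+e^{2\rho_y})^2-4e^{2\rho_y}\cosh^2\!\rho\,\big(\gamma+(1-\gamma)X\big).$$
Since $P(1)=4e^{2\rho_y}(\cosh^2\rho_y-\cosh^2\rho)\le0$, its larger root $S_*$ is real and at least $1$. When $\rho_y=\rho$, one root is $1$ and the other is $P(0)$, so
$$S_*=\max\{1,\;e^{4\rho}-\gamma(e^{2\rho}+1)^2\}.\tag{8}$$

**Theorem 6.4 (Exact worst case).** *Let the loss be CE or EXP.*

**(a) Given radii.** *Every second-order point $\xi^*$ satisfies $F(\xi^*)\le S_*^\beta\min F$. For every $S\in(1,S_*)$, some configuration with $C=n+1$ and the same $\rho_y,\rho$ has a nondegenerate local minimum with $F(\xi^*)=S^\beta\min F$.*

**(b) Arbitrary prototypes.** *Over all $C$, all configurations and all local minima $\xi^*$,*
$$\sup\frac{\mathcal L(\xi^*)}{\min\mathcal L}=\begin{cases}\Big(\dfrac{n-1}{n-2\beta-3}\Big)^{\beta},&n>2\beta+3,\\[2mm]\infty,&n\le2\beta+3.\end{cases}$$

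**(c) Three-phase trajectories.** *The supremum in (b) is unchanged under the hypotheses of [1, Theorem 6.4]. That is, we may require that the prototypes be noncollinear, that $\xi^*$ be nondegenerate, and that its basin contain a direction with positive drift coefficient $\mu$.*

Here $\mu$ is defined, as in [1], by $\ell=\mathcal L+\mu e^{-2r}+O(e^{-4r})$.

*Proof sketch.* Inequalities (4) and (5) give $P(S)\le0$ whenever $S>1$. Conversely, the ring is a nondegenerate minimum whenever $P(S)<0$. Moving the origin produces positive drift without changing the landscape. Appendix C.3 contains the complete proof. $\square$

If $\rho_y<\rho$, then $P(1)<0$ and $S_*>1$. Thus (A3) cannot be dropped from Theorem 6.2(a) in any dimension. One guarantee does survive without it.

**Corollary 6.5 (Comparison with guessing).** *Under (A2), if $n\ge2\beta+3$, every second-order point satisfies $\mathcal L(\xi^*)\le\psi(0)$. For cross-entropy this bound is $\log C$.*

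*Proof.* If $S\le1$, then $\mathbb Ez^2\le1$. If $S>1$, the same follows from (4), because $\gamma\ge1$. Hence $\mathbb E\log z\le0$, and convexity gives $\psi(0)\ge\mathcal L(\xi^*)-Q\,\mathbb E\log z\ge\mathcal L(\xi^*)$. $\square$

For cross-entropy, Theorem 7.3 shows that this bound fails in every smaller dimension.

## 7 Radial and Angular Dynamics

The *free flow* is $\dot x=-\operatorname{grad}\ell(x)$, started at radius $r_0$ and direction $\xi_0$. Let $T_R$ be the first time at which it has radius $R$. The *frozen flow* is the gradient flow of $\ell$ on the sphere $\{r=R\}$, and models embeddings normalized to a fixed radius. We use the noncollinearity assumption of [1].

**(A4)** *No geodesic contains all the prototypes.*

This is automatic for three or more prototypes of common radius.

### 7.1 Radial Return

Li et al. remark that trajectories stay bounded. We need the following quantitative form.

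**Lemma 7.1 (Return).** *If $r_0>R>\rho$, then $r(t)\le r_0+2\rho_y$ until time $T_R$. Under (A4), $T_R<\infty$.*

*Proof.* Let $\nu_c$ be the unit gradient of $d(\cdot,w_c)$. Then $\operatorname{grad}\ell=\sum_cq_c(\nu_y-\nu_c)$, so
$$\frac{d}{dt}d(x,w_y)=-\frac12\sum_cq_c|\nu_y-\nu_c|^2\le0 .$$
The triangle inequality gives the bound on $r$. The derivative vanishes only if all prototypes lie on one ray from $x$. Under (A4) it is therefore bounded away from zero on the compact shell $R\le r\le r_0+2\rho_y$, which forces $T_R<\infty$. $\square$

### 7.2 Alignment and Trapping

**Theorem 7.2 (Global alignment).** *Assume (A4).*

**(a)** *For almost every $\xi_0$ there is a second-order point $\xi^*$ with*
$$\limsup_{R\to\infty}\ \sup_{r_0\ge2R}\mathcal L(\xi(T_R))\le\mathcal L(\xi^*).$$
*Thus the upper bounds of Section 6 apply to the returning direction.*

**(b)** *Under the hypotheses of Theorem 6.2(a), for almost every $\xi_0$ the direction $\xi(T_R)$ tends to the global minimizer as $R\to\infty$, uniformly in $r_0\ge2R$. For each sufficiently large $R$, the frozen flow converges from almost every direction to the unique minimizer of $\ell$ on $\{r=R\}$.*

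*Proof sketch.* Almost every boundary trajectory avoids strict saddles. The exact flow follows it for a fixed rescaled time, after which monotonicity of $\ell$ suffices. Appendix D.1 contains the complete proof. $\square$

**Theorem 7.3 (Trapping below the critical dimension).** *Let the loss be CE, with $n<2\beta+3$, and let $\eta>0$. There is $K_0$ such that, for all large $\rho$, some $C=n+1$ prototypes of radius $\rho$ admit a nondegenerate local minimum $\xi^*$ and a spherical cap $U$ around it with the following properties.*

**(a) Size.** *The normalized measure of $U$ is at least $1-K_0e^{-(n-1)\rho}$.*

**(b) Loss.** *We have $\min\mathcal L<\eta$, but $\mathcal L>\log C$ on $U$. Every $x\ne o$ with direction in $U$ is closer to some competitor than to $w_y$.*

**(c) Dynamics.** *There are $R_0,K,\kappa>0$ such that, for $\xi_0\in U$ and $r_0>R\ge R_0$, the direction of the free flow stays in $U$ until $T_R$, and*
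$$T_R\ge\frac{e^{2r_0}-e^{2R}}K,\qquad d_{\mathbb S^{n-1}}(\xi(T_R),\xi^*)\le Ke^{-\kappa(r_0-R)}.$$
*The frozen flow from $\xi_0$ at any radius $R\ge R_0$ converges to $\xi^*$.*

*Proof sketch.* Fix a large $S$ and let $\rho_y=\rho\to\infty$ in the ring. The landscape converges in the chart while the origin moves toward $\xi^*$. Seen from the origin, a fixed neighborhood of $\xi^*$ then fills almost the whole sphere. Appendix D.2 contains the complete proof. $\square$

## 8 Comparison with Reported Experiments

For standard cross-entropy and $C>n$, spurious minima with common radius are possible exactly when $\tanh\rho>(n-1)/4$.

| $n$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| critical radius | 0.255 | 0.549 | 0.973 | $\infty$ |

The canonical experiment of [1] has $n=2$ and three equally spaced prototypes of radius $1$. It is a ring with $z=e/(\cosh1-\frac12\sinh1)\approx2.84$ and $S\approx16.5$, while $S_*\approx37.0$. The antipodal direction is therefore a spurious minimum, with loss $1.90$ against a global minimum of $0.30$. Formula (9) below gives $\mu\approx-0.965$ there, matching the most negative drift reported for this configuration in [1, Appendix D.5]. By Theorem 6.2(a), the attractor becomes a strict saddle when the same three prototypes are placed in $\mathbb H^3$.

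## 9 Conclusions

We have determined when the local alignment theorem of [1] is a global one, and the exact worst-case loss when it is not. For cross-entropy with prototypes of common radius, $\min\{C,\lceil2\beta+3\rceil\}$ dimensions are necessary and sufficient to exclude spurious minima at all radii. The required dimension stays bounded as the number of classes grows, and that bound is linear in the inverse temperature.

## Appendix A. Discussion and Limitations

As in the theory of [1], the prototypes are fixed and the embeddings move independently. Shared encoders are not covered. For the free flow, Theorem 7.3 describes the large-radius phase, and the embedding may leave the trap after it reaches the interior. For the frozen flow the trap is permanent. The radius beyond which Section 7 applies depends on the configuration.

The exact constants are proved for CE and EXP. For other templates, parts (a) and (c) of Theorem 6.2 need not meet. Finally, global optimality is a statement about the loss. For CE and EXP it implies correct classification whenever $\min F<1$.

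## Appendix B. Proof of Proposition 5.3

**Part (a).** Put $\delta_c=m_c(v)-m_c(0)$. By (2), concavity of the logarithm and $\mathbb Eg=0$,
$$\mathbb E\delta\le\log\frac{1+S|v|^2}{1+|v|^2}\le\log\max(1,S).$$
This extends by continuity to $v=\infty$, where the middle term is $\log S$. Convexity of $\psi$ gives $\mathcal L(v)\ge\mathcal L(0)-Q\,\mathbb E\delta$. So $\xi^*$ is a global minimizer if $S\le1$.

If $S<1$, then $\mathbb E\delta<0$ for all $v\ne0$, which gives uniqueness. Also $H\succeq Q(1-S)I\succ0$ by (3).

For CE and EXP, $q_c$ is proportional to $e^{-\beta m_c(0)}$. Therefore
$$F(v)/F(0)=\mathbb Ee^{-\beta\delta}\ge e^{-\beta\mathbb E\delta}\ge\max(1,S)^{-\beta}.$$

**Part (b).** At a second-order point, $H\succeq0$. The $C-1$ vectors $g_c$ satisfy $\sum_cq_cg_c=0$, so they span at most $C-2$ dimensions. If $C\le n$, some unit vector $v\in\mathbb R^{n-1}$ has $Gv=0$. Then $0\le v^\top Hv=Q(1-S)$.

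Under (A2), taking the trace of (3) gives
$$0\le2(\beta+1)\mathbb E|g|^2-(n-1)(S-1).$$
Thus $\mathbb Ez^2=S-\mathbb E|g|^2\le S-\gamma(S-1)$, which is (4).

**Part (c).** Write $o=(a,h)$. By (1),
$$1+|a|^2+h^2=2h\cosh\rho_y,\qquad s_c-2a\cdot g_c+|a|^2+h^2\le2hz_c\cosh\rho .$$
The first relation gives $h+1/h\le2\cosh\rho_y$, so $h\le e^{\rho_y}$. Averaging the second and subtracting the first gives
$$S-1\le2h\,(\cosh\rho\;\mathbb Ez-\cosh\rho_y).$$
If $S\ge1$, the bracket is nonnegative, so we may replace $h$ by $e^{\rho_y}$. This yields (5).

Under (A3), (5) reads $\mathbb Ez\ge(S+e^{2\rho})/(1+e^{2\rho})$. If $S=1$, then
$$\mathbb E\big[|g|^2+(z-1)^2\big]=2-2\,\mathbb Ez\le0,$$
so every $w_c$ equals $w_y$, contrary to distinctness. If $S>1$, then some $z_c>1$, and $m_c(\xi^*)=-\log z_c<0$. $\square$

## Appendix C. Proofs for Section 6

We use two facts.

**Fact 1.** *Under (A2), every second-order point has $S\le S_*$.* This is clear if $S\le1$. Otherwise, square (5) and use $(\mathbb Ez)^2\le\mathbb Ez^2$ and (4). This gives $P(S)\le0$.

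**Fact 2.** *For CE and EXP and $1<S<S_*$, the ring exists and $\xi^*=\infty$ is a nondegenerate local minimum with $F(\xi^*)=nz^\beta=S^\beta\min F$.* Strict convexity of $P$ gives $P(S)<0$. By (6) this says $z^2<\gamma+(1-\gamma)S$, that is, $\lambda^2>\gamma(S-1)>0$. Hence (7) is positive definite. By Lemma 6.1, the value of $F$ at $p=0$ is $S^{-\beta}F(\xi^*)$. By Proposition 5.3(a), this value is the minimum.

### C.1 Proof of Theorem 6.2

Since $(e^{4\rho}-1)/(e^{2\rho}+1)^2=\tanh\rho$, formula (8) shows that $S_*=1$ exactly when $\gamma\ge\tanh\rho$.

**Part (a).** Every second-order point has $S\le1$. This follows from Proposition 5.3(b) if $C\le n$, and from Fact 1 if $\gamma\ge\tanh\rho$. Proposition 5.3(c) excludes $S=1$. By Proposition 5.3(a), the point is the unique global minimizer and is nondegenerate. A second-order point exists because the sphere is compact.

**Part (b).** Here $S_*>1$, so Fact 2 gives a nondegenerate spurious minimum with $n+1$ classes. Add $C-n-1$ competitors at $w_y$. Their margins vanish identically, so they add a constant to $F$.

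Now move them slightly along the sphere of radius $\rho$ to make all prototypes distinct. The function $F$ depends smoothly on the prototypes. By the implicit function theorem the nondegenerate local minimum persists, and by continuity it remains spurious. It is misclassified by Proposition 5.3(a) and (c).

**Part (c).** With $\rho_y=\rho$, formula (6) gives
$$z-1=\frac{S-1}{1+e^{2\rho}},\qquad\frac{\lambda^2}{S-1}=1-\frac{z+1}{1+e^{2\rho}}\longrightarrow\tanh\rho\quad\text{as }S\downarrow1.$$
For $S$ close to $1$, the ring therefore exists and (7) is positive definite. The minimum is spurious by Lemma 6.1, and misclassified because $z>1$. $\square$

### C.2 Proof of Corollary 6.3

A point is a local or global minimizer of the risk exactly when each of its coordinates is one for the corresponding sample loss. For $n\ge5$, Theorem 6.2(a) applies to every label. For $n\le4$ and large $\rho$, part (b) gives spurious minima for CE and EXP. Part (c), with $\theta(0)=\frac12$, covers SS for $n=2,3$.

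It remains to treat SS with $n=4$. Let $f_1,f_2,f_3$ be the standard basis of $\mathbb R^3$, and let $\mathbf 1$ be their sum. Take $w_y=(0,1)$ and $o=(4\cdot\mathbf 1,h)$ with $h^2=67/4$. By (1), the sphere about $o$ through $w_y$ is
$$|g|^2+z^2-1=8\,\mathbf 1\cdot g+\tfrac{263}4(z-1).$$
It contains the three points $(4f_i,\frac34)$. For small $\varepsilon>0$ it also contains a point $(-\varepsilon\mathbf 1,z_\varepsilon)$ with $z_\varepsilon=1+\frac{32}{85}\varepsilon+O(\varepsilon^2)$. Put one competitor at each of the first three points and $M$ competitors at the last.

At $\xi^*=\infty$ we have $q_c=z_c/(1+z_c)$ and $\partial_{cc}\psi=q_c(1-q_c)$. The first three weights equal $q=3/7$. Denote the others by $q_\varepsilon$. The direction $\xi^*$ is critical when $M=4q/(\varepsilon q_\varepsilon)$. This expression is continuous in $\varepsilon$ and tends to infinity, so it is an integer along a sequence $\varepsilon\to0$. Along that sequence, (3) gives
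$$H\longrightarrow q\Big[2\cdot\tfrac{11}7\cdot16-3\cdot\tfrac{249}{16}-\tfrac{256}{85}\Big]I .$$
The bracket exceeds $\frac12$, so $\xi^*$ is eventually a nondegenerate local minimum. Every $s_c$ exceeds $1$, so by (2) every margin is larger at $p=0$. The minimum is therefore spurious. Separate the $M$ coincident competitors along the sphere as in C.1. $\square$

### C.3 Proof of Theorem 6.4

**Part (a).** The upper bound is Fact 1 combined with Proposition 5.3(a). The examples are given by Fact 2.

**Part (b).** If $\gamma>1$, then (4) and $\mathbb Ez^2>0$ give
$$S<\frac\gamma{\gamma-1}=\frac{n-1}{n-2\beta-3}.$$
Proposition 5.3(a) gives the upper bound for EXP. For CE, use in addition $\log(1+kF)\le k\log(1+F)$ for $k\ge1$.

Conversely, fix $S>1$ with $\gamma+(1-\gamma)S>0$. This allows every $S\in(1,\gamma/(\gamma-1))$ if $\gamma>1$, and every $S>1$ if $\gamma\le1$. Take $\rho_y=0$ and let $\rho\to\infty$. Then $P(S)<0$ eventually, so Fact 2 applies. The loss ratio equals $S^\beta$ for EXP. Since $z\to0$, both values of $F$ tend to zero, and the ratio tends to $S^\beta$ for CE as well.

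**Part (c).** The rings are noncollinear. For $n\ge3$ their horizontal coordinates do not lie on a line. For $n=2$, the geodesic through the two competitors is the semicircle of Euclidean radius $\sqrt S>1$ about $0$, which misses $w_y$.

Choose $\xi_0\ne\xi^*$ in the basin of $\xi^*$, and pass to a chart at $\xi_0$. Since $\xi_0$ is not critical, $\mathbb Eg\ne0$ in this chart. If $o=(a,h)$, the point of radius $r$ in direction $\xi_0$ is $x=(a,he^r)$. By (1),
$$d(x,w_c)=r+\log(h/z_c)+h^{-2}|g_c-a|^2e^{-2r}+O(e^{-4r}),$$
and likewise for $w_y$. Hence
$$\mu(\xi_0)=Qh^{-2}\big(2a\cdot\mathbb Eg-\mathbb E|g|^2\big).\tag{9}$$
Move the origin so that $a$ is a large positive multiple of $\mathbb Eg$. Equivalently, apply an isometry to the prototypes. Then $\mu(\xi_0)>0$. The loss values are unchanged, and by Section 3 so are the basins. $\square$

## Appendix D. Proofs for Section 7

Put $\epsilon=e^{-2r}$, $A=w_0-\xi\cdot\bar w>0$ and $B=w_0+\xi\cdot\bar w$. From $2\cosh d(x,w)=Ae^r+Be^{-r}$ we obtain
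$$d(x,w)-r=\log\frac{A+B\epsilon+\sqrt{(A+B\epsilon)^2-4\epsilon}}2 .$$
Thus $\ell=\Lambda(\epsilon,\xi)$, where $\Lambda$ is analytic near $\{0\}\times\mathbb S^{n-1}$ and $\Lambda(0,\cdot)=\mathcal L$. In the time $d\tau=dt/\sinh^2r$ used in [1], the free flow becomes
$$\frac{d\xi}{d\tau}=-\operatorname{grad}_{\mathbb S^{n-1}}\Lambda,\qquad\frac{dr}{d\tau}=\tfrac12(1-\epsilon)^2\partial_\epsilon\Lambda .$$
Also $\frac d{dt}e^{2r}=4\,\partial_\epsilon\Lambda$. Since $\partial_\epsilon\Lambda$ is bounded, there is $K_1$ such that, for all large $R$,
$$\tau(T_R)\ge\frac{r_0-R}{K_1},\qquad T_R\ge\frac{e^{2r_0}-e^{2R}}{K_1}.\tag{10}$$

### D.1 Proof of Theorem 7.2

We use two published results. Every gradient trajectory of a real analytic function on the sphere converges to a critical point [15]. For a $C^1$ diffeomorphism of a manifold, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [16].

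The time-one map of a gradient flow has derivative $\exp(-\mathrm{Hess})$ at a critical point. So, for an analytic function on the sphere, almost every trajectory converges to a second-order point.

**Part (a).** Let $\zeta(\tau)$ be the gradient trajectory of $\mathcal L$ from $\xi_0$, and suppose it converges to a second-order point $\xi^*$. Given $\eta>0$, choose $\tau_1$ with $\mathcal L(\zeta(\tau_1))\le\mathcal L(\xi^*)+\eta$.

For large $R$ and $r_0\ge2R$, (10) gives $\tau(T_R)>\tau_1$. Until $T_R$ the two angular vector fields differ by $O(e^{-2R})$. By Gronwall's inequality, the two directions at rescaled time $\tau_1$ differ by $O(e^{-2R})$, uniformly in $r_0$. The loss $\ell$ is nonincreasing, and $\ell-\mathcal L=O(e^{-2R})$ for $r\ge R$. Therefore
$$\mathcal L(\xi(T_R))\le\mathcal L(\xi^*)+\eta+O(e^{-2R}).$$
Let $R\to\infty$ and then $\eta\to0$.

**Part (b).** Now $\xi^*$ is the unique minimizer of a continuous function on a compact space, so (a) gives $\xi(T_R)\to\xi^*$.

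As $\epsilon\to0$, the functions $\Lambda(\epsilon,\cdot)$ converge to $\mathcal L$ in $C^2$. Their second-order points can therefore accumulate only at $\xi^*$. Since $\xi^*$ is nondegenerate, $\Lambda(\epsilon,\cdot)$ is strictly geodesically convex on a fixed small ball about $\xi^*$ for all small $\epsilon$. Hence it has exactly one second-order point, which is its global minimizer. Almost every frozen trajectory converges to that point. $\square$

### D.2 Proof of Theorem 7.3

Fix $S>1$ with $n(2/S)^\beta<\eta$. Since $\gamma<1$, formula (8) gives $S<S_*$ for large $\rho$. Take the ring with $\rho_y=\rho$. As $\rho\to\infty$, we have $z\downarrow1$ and $\lambda^2\to S-1$.

By (2), $\mathcal L$ is a smooth function of $(v,\lambda,z)$. At the limiting parameters, (7) equals $Q(S-1)(\gamma^{-1}-1)I\succ0$. So there is $v_0>0$, independent of all large $\rho$, such that the Euclidean Hessian $\nabla_v^2\mathcal L$ is positive definite on $U=\{|v|\le v_0\}$.

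The simplex contains $0$ in its interior, so $\max_ce_c\cdot v\ge\sigma|v|$ for some $\sigma>0$. Decrease $v_0$ so that $(S-1)v_0\le2\lambda\sigma$ for all large $\rho$.

**Part (a).** The complement of $U$ is $\{|p|<1/v_0\}$. Seen from $o=(0,e^\rho)$, it is a cap of angular radius $2\arctan(e^{-\rho}/v_0)$. Its measure is at most $K_0e^{-(n-1)\rho}$.

**Part (b).** For large $\rho$ we have $1<z\le2$. Fact 2 gives $\min\mathcal L\le n(z/S)^\beta<\eta$. On $U$, convexity in $v$ gives
$$\mathcal L\ge\mathcal L(\xi^*)=\log(1+nz^\beta)>\log C.$$
For $v\in U$, choose $c$ with $e_c\cdot v\ge\sigma|v|$. Then $1-2\lambda e_c\cdot v+S|v|^2\le1+|v|^2$, so $m_c(v)\le-\log z<0$. Since the prototypes have equal radii, this says $\xi\cdot\bar w_c>\xi\cdot\bar w_y$. Hence $d(x,w_c)<d(x,w_y)$ at every radius $r>0$.

**Part (c).** Fix $\rho$. The symmetry group of the simplex fixes $o$ and $w_y$, permutes the competitors, and fixes no nonzero vector of $\mathbb R^{n-1}$. Therefore $\nabla_v\Lambda(\epsilon,0)=0$ for every small $\epsilon$.

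By continuity, there are $R_0$ and $k>0$ such that $\nabla_v^2\Lambda\succeq kI$ on $U$ for $r\ge R_0$. Thus $v\cdot\nabla_v\Lambda\ge k|v|^2$ there. The round metric is conformal in $v$, so $dv/d\tau=-\omega(v)\nabla_v\Lambda$, with $\omega\ge\omega_0>0$ on $U$. It follows that $U$ is forward invariant while $r\ge R_0$, and that
$$|v(\tau)|\le v_0e^{-k\omega_0\tau}.$$
This holds for both flows, and it proves convergence of the frozen flow to $\xi^*$. For the free flow, $T_R$ is finite by Lemma 7.1, and (10) gives both stated bounds. $\square$
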